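# The Exact Sample Size for Distribution-Free Classification of High-Dimensional Data with Few Informative Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers based on the data-adaptive energy distance are asymptotically perfect with a fixed training sample when a positive fraction of the $d$ marginals are well separated. We determine how many observations are needed when only $s=o(\sqrt d)$ marginals are known to differ and the others are arbitrary. For independent variables and $s\to\infty$, the answer is, to first order,
$$\sup_{1<p\le2}\frac{(1-1/p)\log d-\log s}{\log L_p},$$
where $L_p$ is a normalized $\ell_p$-length of the ROC curve of an informative variable. Below this size, no classifier improves on a constant guess in the worst case. Above it, a single rank classifier without tuning parameters is asymptotically perfect. The result extends to weakly dependent variables. For balanced samples, we also find the least favorable ROC curve with a given energy distance, for every $p$. When $p=2$, it is built from an arc of Euler's elastica.

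## 1 Introduction

In gene expression studies and similar applications, a classifier must be learned from a few observations on a very large number $d$ of variables. Euclidean distances concentrate in such high-dimension, low sample size (HDLSS) problems (Hall et al., 2005), and they are sensitive to heavy tails.

Ray Choudhury et al. (2023) addressed both difficulties by comparing the class distributions $\mathbf F$ and $\mathbf G$ one marginal at a time. Their measure of separation is
$$\overline{\mathcal W}=\frac1d\sum_{k=1}^d\mathcal W(F_k,G_k),\qquad \mathcal W(F,G)=\int(F-G)^2\,d(F+G).$$
Here $\mathcal W$ is the univariate case of the data-adaptive energy distance of Kim et al. (2020). Under weak dependence, their classifiers have vanishing error with fixed sample sizes, provided $\liminf\overline{\mathcal W}>0$. They left open the case in which only $o(d)$ marginals differ.

One approach to that case is to screen the variables first. Roy et al. (2023) do so with energy distances. Their guarantees assume $\log d=O(N^\beta)$ for some $\beta<1$, so the sample size $N$ is of larger order than $\log d$.

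Sharp boundaries are available when the noise has a specified form. For Gaussian noise, see Ingster et al. (2009), Donoho and Jin (2009), Jin (2009), and the multiclass theory of Moryoussef and Kipnis (2026). Ingster et al. extend their upper bounds to shifts of light-tailed noise when $N\gg\log d$. For the related problem of detection, Cai and Wu (2014) and Kotekal (2021) treat general sparse mixtures with a known null law. Stoepker et al. (2023) detect sparse anomalies using ranks, again with more than logarithmically many observations per unit.

These results do not give the sample size in the distribution-free setting. There, every noise variable has its own unknown law, and at the critical size it is seen through only $O(\log d)$ observations.

### 1.1 Our contributions

We find the critical sample size with its exact constant, for every fixed shape of the informative marginals and every closed class of nontrivial shapes. To our knowledge, it is the first sharp constant for sparse classification with arbitrary noise marginals. The work has three parts.

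1. We construct a least favorable noise law. It gives a finite-sample lower bound for all classifiers.
2. We give one rank classifier that matches the bound. It knows neither the number nor the shape of the informative marginals, nor the strength of dependence. The remaining marginals need not even agree between the classes.
3. For balanced samples, we solve the isoperimetric problem that determines the constant under separation in $\mathcal W$.

Section 2 defines the length functional and the classifier. Section 3 gives the threshold, and Section 4 evaluates it. The Supplementary Material contains the proofs.

## 2 Methodology

Let $\mathbf X_1,\dots,\mathbf X_m\sim\mathbf F$ and $\mathbf Y_1,\dots,\mathbf Y_n\sim\mathbf G$ be independent, and put $N=m+n$. All marginals $F_k,G_k$ are continuous. For an independent test observation $\mathbf Z$, the error of a classifier $\delta$ is
$$\Delta(\delta)=\frac mN\,\mathbb P[\delta(\mathbf Z)=2\mid \mathbf Z\sim\mathbf F]+\frac nN\,\mathbb P[\delta(\mathbf Z)=1\mid \mathbf Z\sim\mathbf G].$$
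Fix $\alpha\in(0,1)$, which will be the limit of $m/N$, and write $\bar\alpha=1-\alpha$. Throughout, $r=1-1/p$.

### 2.1 The length of an ROC curve

For continuous distribution functions $F,G$, let $H=\alpha F+\bar\alpha G$. Up to a rotation by $180^\circ$, their ROC curve is
$$\Gamma(t)=\big(F(H^{-1}(t)),\,G(H^{-1}(t))\big),\qquad 0\le t\le1.$$
Its components are distribution functions on $[0,1]$, with densities $f,g$ satisfying $\alpha f+\bar\alpha g=1$. The set of all such curves is compact in the uniform norm. Both $\mathcal W$ and the Kolmogorov distance $\kappa=\sup|F-G|$ are continuous functions of $\Gamma$.

For $1\le p\le2$, let $M_p(x,y)=(\alpha x^p+\bar\alpha y^p)^{1/p}$ and define
$$L_p(\Gamma)=\min_{a,b>0:\ a^\alpha b^{\bar\alpha}=1}\ \int_0^1M_p(af,bg)\,dt. \tag{1}$$
This is the weighted $\ell_p$-length of $\Gamma$ after the best rescaling of the two axes. The integral is at least $\alpha a+\bar\alpha b\ge1$, and it is at most $2$ when $a=b=1$. Hence the minimum is attained in a compact set that depends only on $\alpha$. For a class $\mathcal C$ of curves, put $L_p(\mathcal C)=\inf_{\Gamma\in\mathcal C}L_p(\Gamma)$.

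Without the rescaling, such lengths have been studied as divergences by Österreicher (1996) and Liu (2022). The quantity $r^{-1}\log L_p$ is known in information theory as Augustin information of order $p$ (Csiszár, 1995; Nakiboğlu, 2019).

### 2.2 A weighted rank classifier

Let $m,n\ge2$. We use four training observations to produce one vote per variable, and the rest to weight the votes.

**Votes.** Let $\operatorname{sep}(x,x';y,y')$ equal $1$ if both $x,x'$ lie below both $y,y'$, or both lie above. Otherwise let it equal $0$. This is the kernel of Lehmann (1951). Define
$$V_k(\mathbf z)=\operatorname{sep}(z_k,X_{1k};Y_{1k},Y_{2k})-\operatorname{sep}(z_k,Y_{1k};X_{1k},X_{2k}).$$
The mean of $V_k(\mathbf Z)$ is $\mathcal W(F_k,G_k)$ if $\mathbf Z\sim\mathbf F$, and its negative if $\mathbf Z\sim\mathbf G$ (Lemma 2). Thus no variable is biased toward the wrong class.

**Scores.** Put $m'=m-2$, $n'=n-2$ and $N'=N-4$. Sort the $N'$ remaining values of variable $k$, and cut the list into $B$ consecutive blocks, possibly empty. If block $j$ has $m_j$ values from the first class and $n_j$ from the second, set
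$$\hat I=\frac1{N'}\sum_{j=1}^B\left[m_j\log\frac{m_jN'}{m'(m_j+n_j)}+n_j\log\frac{n_jN'}{n'(m_j+n_j)}\right].$$
Let $T_k^B\in[0,\log2]$ be the maximum of $\hat I$ over all cuts, with $T_k^B=0$ if $m'n'=0$. Statistics of this kind were used for testing by Jiang et al. (2015) and Heller et al. (2016).

**Weights.** With $R_B(t)=\#\{l:T_l^B\ge t\}$, define
$$\omega_k=\sum_{B\ge1}2^{-B}\int_{-1}^{T_k^B}\frac{dt}{\sqrt{R_B(t)}},\qquad
\delta_*(\mathbf z)=\begin{cases}1&\text{if }\sum_k\omega_kV_k(\mathbf z)>0,\\2&\text{otherwise.}\end{cases}\tag{2}$$
Higher criticism thresholding (Donoho and Jin, 2009) selects one cutoff for the scores, whereas (2) averages over all cutoffs. The scores stop changing once $B\ge N'$. Dynamic programming computes all of them in $O(dN^3)$ operations.

## 3 Asymptotics in the HDLSS Regime

Let $s,\Lambda\in\{1,\dots,d\}$, both possibly depending on $d$. Let $\mathcal C$ be a fixed nonempty closed class of ROC curves that does not contain the diagonal.

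**A1.** For $\mathbf U\sim\mathbf F$ and for $\mathbf U\sim\mathbf G$, all bounded measurable $\phi_1,\dots,\phi_d$ satisfy
$$\operatorname{var}\Big(\sum_k\phi_k(U_k)\Big)\le\Lambda\sum_k\operatorname{var}\phi_k(U_k).$$

**A2.** At least $s$ of the pairs $(F_k,G_k)$ have their ROC curve in $\mathcal C$.

A1 holds with $\Lambda=1$ for pairwise independent variables. For a $\rho$-mixing sequence, it holds with any $\Lambda\ge1+2\sum_{j<d}\rho(j)$. In A2, the class may be a single curve or, for instance, $\{\mathcal W\ge w\}$. Nothing beyond continuity is assumed about the other $d-s$ pairs.

Write $\mathcal P$ for the set of all $(\mathbf F,\mathbf G)$ satisfying A1 and A2, and put $\bar s=s/\Lambda$ and $\bar d=d/\Lambda$.

### 3.1 Bounds on the misclassification probability

**Theorem 3.1.** *Let $N^\sharp=\max\{(m+1)/\alpha,\,(n+1)/\bar\alpha\}$. For all $m,n\ge1$ and $p\in(1,2]$,*
$$\inf_\delta\sup_{\mathcal P}\Delta(\delta)\ \ge\ \frac{\min(m,n)}N\left(1-4\sqrt{\frac{\lceil\bar s\rceil\,L_p(\mathcal C)^{N^\sharp}}{\lfloor\bar d\rfloor^{\,r}}}\ \right).$$

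The infimum includes classifiers that do not use ranks. In the construction, the noise density is proportional to the element of length in (1). The bound remains valid if the classifier is told all the marginal laws involved, and only the positions of the informative variables are hidden.

**Theorem 3.2.** *Under A1, $\Delta(\delta_*)\le4\Lambda/(d\,\overline{\mathcal W}^2)$ for all $m,n\ge2$.*

This elementary bound shows that two observations per class suffice when $\bar s^2/\bar d\to\infty$. Our main result concerns the sparser range.

### 3.2 The critical sample size

Define
$$N^*=\sup_{1<p\le2}\frac{r\log\bar d-\log\bar s}{\log L_p(\mathcal C)}. \tag{3}$$

**Theorem 3.3.** *Suppose that $\bar s\to\infty$, $\bar s^2/\bar d\to0$ and $m/N\to\alpha$ as $d\to\infty$. Then $N^*\asymp\log(\bar d/\bar s^2)$, and for every fixed $\epsilon\in(0,1)$,*

*(a) if $N\le(1-\epsilon)N^*$, then $\inf_\delta\sup_{\mathcal P}\Delta(\delta)\to\min(\alpha,\bar\alpha)$;*

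*(b) if $N\ge(1+\epsilon)N^*$, then $\sup_{\mathcal P}\Delta(\delta_*)\to0$.*

The limit in (a) is the error of always choosing the larger class. The limits in the hypothesis may be approached arbitrarily slowly. Since $\delta_*$ does not involve $s$, $\Lambda$ or $\mathcal C$, adapting to them costs nothing at first order.

## 4 Explicit Thresholds and Examples

In this section $\alpha=1/2$. For $0\le u\le1$, $e\ge0$ and $\lambda>0$, define
$$\varphi_p(u)=M_p(1+u,1-u),\qquad \sigma_p(e)=\inf_{0<u\le1}\frac{\varphi_p(u)-1+e}{u},\qquad S_p(\lambda)=\int_0^1\sigma_p\big(\lambda(1-y^2)\big)\,dy.$$

**Theorem 4.1.** *Let $1<p\le2$.*

*(a) For $0<\kappa_0\le1$, we have $L_p(\{\kappa\ge\kappa_0\})=\varphi_p(\kappa_0)$.*

*(b) For $0<w<2/3$,*
$$L_p(\{\mathcal W\ge w\})=\max_{\lambda>0}\Big\{1-\lambda+\tfrac32\big(\lambda wS_p(\lambda)^2\big)^{1/3}\Big\}. \tag{4}$$
*Moreover, $L_2(\{\mathcal W\ge w\})=1+(1+o(1))\pi^2w/16$ as $w\to0$.*

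Equations (3) and (4) give the exact constant under the energy distance throughout the range of Theorem 3.3. The proof constructs the extremal curve. When $p=2$, its curvature is proportional to its distance from the diagonal, which characterizes Euler's elastica. For large $w$, the arc is continued by straight pieces along the sides of the unit square.

For moderately sparse problems, only the Euclidean length matters.

**Theorem 4.2.** *If $\bar d^{1/4}\le\bar s<\bar d^{1/2}$, then, for every class $\mathcal C$,*
$$N^*=\frac{\log(\Lambda d/s^2)}{2\log L_2(\mathcal C)}.$$

The following examples refer to this range.

**Example 1.** For $\mathcal C=\{\kappa\ge\kappa_0\}$, we get $N^*=\log(\Lambda d/s^2)/\log(1+\kappa_0^2)$. Even completely separated marginals require $\log_2(\Lambda d/s^2)$ observations.

**Example 2.** For $\mathcal C=\{\mathcal W\ge w\}$, we get $N^*=C(w)\log(\Lambda d/s^2)$, where $C(w)\sim8/(\pi^2w)$ as $w\to0$.

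**Example 3.** Let $\mathcal C$ consist of the curve of the normal laws with means $\pm\mu$ and variance one. By symmetry and convexity in $\log a$, the minimum in (1) is at $a=b=1$. With $\xi$ standard normal,
$$N^*=\frac{\log(\Lambda d/s^2)}{2\log\mathbb E\sqrt{\cosh(2\mu\xi)}-\mu^2}.$$
The denominator is at most $\log2$ however large $\mu$ is, because the noise variables may be bimodal.

## 5 Concluding Remarks

Perfect classification with a fixed sample extends from order $d$ informative marginals down to $s\gg\sqrt{\Lambda d}$. For $\Lambda\ll s\ll\sqrt{\Lambda d}$, the sample must grow, and (3) gives its first-order size.

The threshold is asymptotic, and we make no claim about the performance of $\delta_*$ at moderate $d$. The width of the transition, the case $m/N\to0$, and an analogue of (4) for unbalanced samples remain open.

---

# Supplementary Material

## A Mathematical Details and Proofs

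### A.1 Finite-sample bounds

**Proof of Theorem 3.1.** Fix $\Gamma\in\mathcal C$, and put
$$L=L_p(\Gamma),\qquad s_0=\lceil\bar s\rceil,\qquad d_0=\lfloor\bar d\rfloor,\qquad Q=s_0L^{N^\sharp}d_0^{-r}.$$
It suffices to prove the bound with $Q$ under the root. We may assume $Q<1$, so that $s_0<d_0$.

Let $(a,b)$ attain (1), and take the noise density to be $h=M_p(af,bg)/L$. Set $A_f=\int f^ph^{1-p}$ and $A_g=\int g^ph^{1-p}$. Both are at least $1$ by Jensen's inequality. By the weighted AM–GM inequality,
$$A_f^\alpha A_g^{\bar\alpha}\le\alpha a^pA_f+\bar\alpha b^pA_g=\int M_p(af,bg)^ph^{1-p}=L^p.$$
Therefore $A_f^{m+1}A_g^{n+1}\le L^{pN^\sharp}$.

Among $d_0$ independent base variables, form $s_0$ disjoint groups of size $q=\lfloor d_0/s_0\rfloor\ge d_0/(2s_0)$. Independently in each group, choose one variable uniformly and give it the class densities $(f,g)$. Give every other variable the density $h$ in both classes. Repeat each base variable $\Lambda$ times, and fill any remaining positions with independent variables of density $h$. Every resulting pair satisfies A2, and it satisfies A1 by Cauchy–Schwarz.

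Let $P_1,P_2$ be the joint laws of the base training data and test observation, averaged over these choices, when the test class is $1$ or $2$. Let $P_0$ be the law with all entries independent of density $h$.

Fix $i\in\{1,2\}$. The likelihood ratio of $P_i$ to $P_0$ on one group is $\bar\ell=q^{-1}\sum_{k\le q}\ell_k$, where $\ell_k$ is the likelihood ratio when variable $k$ is chosen. We have $\mathbb E_0\ell_k=1$ and $\mathbb E_0\ell_k^p\le L^{pN^\sharp}$.

Write $\mathbb E'$ for expectation when the first variable is chosen. We use symmetry, then Jensen's inequality given $\ell_1$, and finally $(1+x)^{-1/2}\ge1-\min(1,x)\ge1-x^{p-1}$. This gives
$$\mathbb E_0\sqrt{\bar\ell}=\mathbb E'\bar\ell^{-1/2}\ge\mathbb E'(1+\ell_1/q)^{-1/2}\ge1-q^{1-p}L^{pN^\sharp}.$$

The groups are independent, so the Hellinger affinity $\mathsf A$ of $P_i$ and $P_0$ satisfies
$$1-\mathsf A\le s_0q^{1-p}L^{pN^\sharp}\le2Q^p\le2Q.$$
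Thus $\mathrm{TV}(P_i,P_0)\le\sqrt{1-\mathsf A^2}\le2\sqrt Q$, and $\mathrm{TV}(P_1,P_2)\le4\sqrt Q$. The two averaged error probabilities of any classifier therefore sum to at least $1-4\sqrt Q$. ∎

**Lemma 1.** *Suppose A1 holds, and consider a matrix with independent rows, each drawn from $\mathbf F$ or $\mathbf G$. If $\phi_k$ is a bounded function of column $k$, then $\operatorname{var}(\sum_k\phi_k)\le\Lambda\sum_k\operatorname{var}\phi_k$.*

**Proof.** Reveal the rows one at a time, and let $\xi_{ik}$ be the $i$th martingale difference of $\phi_k$. Given the earlier rows, $\xi_{ik}$ is a centered function of entry $(i,k)$. By A1, $\mathbb E(\sum_k\xi_{ik})^2\le\Lambda\sum_k\mathbb E\xi_{ik}^2$. Sum over $i$. ∎

**Lemma 2.** *Write $\mathcal W_k=\mathcal W(F_k,G_k)$.*

*(a) Every continuous pair satisfies $\mathcal W\ge2\kappa^3/3$.*

*(b) The mean of $V_k(\mathbf Z)$ is $\mathcal W_k$ if $\mathbf Z\sim\mathbf F$, and $-\mathcal W_k$ if $\mathbf Z\sim\mathbf G$.*

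*(c) Under A1, given the weights, each error probability of $\delta_*$ is at most $4\Lambda/(\sum_k\omega_k\mathcal W_k)^2$.*

**Proof.** (a) We have $d(F+G)\ge|d(F-G)|$, and $|F-G|$ passes from $0$ to $\kappa$ and back to $0$. Hence $\mathcal W\ge2\int_0^\kappa y^2dy$.

(b) For two observations from $F$ against two from $G$, the mean of $\operatorname{sep}$ is
$$\int(1-G)^2dF^2+\int(1-F)^2dG^2=3-4\int FG\,d(F+G)=\tfrac13+\mathcal W.$$
The last step uses $4FG=(F+G)^2-(F-G)^2$. This is Lehmann's identity.

If three of the four arguments have the same law, the mean is $1/3$. Indeed, exactly one of the three pairings of four distinct numbers is separated, and the pairings are then exchangeable. Subtracting gives (b).

(c) The vector with entries $\mathbf 1\{T_k^B\ge t\}/\sqrt{R_B(t)}$ has Euclidean norm $1$ whenever $R_B(t)>0$. Hence $\|\boldsymbol\omega\|_2\le1+\log2\le2$. The weights are independent of the votes, and $|V_k|\le1$. By Lemma 1, the conditional variance of $\sum_k\omega_kV_k$ is at most $4\Lambda$. Apply Chebyshev's inequality. ∎

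**Proof of Theorem 3.2.** The range $-1\le t\le0$ in (2) gives $\omega_k\ge d^{-1/2}$. Now use Lemma 2(c). ∎

### A.2 Length and information

For probability vectors $\mathbf f,\mathbf g$ of length $B$, define $L_p(\mathbf f,\mathbf g)$ by (1), with a sum in place of the integral. Call a pair of probability vectors $(\mathbf u,\mathbf v)$ *feasible* if $\mathbf u\ll\mathbf f$ and $\mathbf v\ll\mathbf g$. With $\mathsf H$ denoting entropy and $\mathsf D$ Kullback–Leibler divergence, put
$$I(\mathbf u,\mathbf v)=\mathsf H(\alpha\mathbf u+\bar\alpha\mathbf v)-\alpha\mathsf H(\mathbf u)-\bar\alpha\mathsf H(\mathbf v),\qquad K(\mathbf u,\mathbf v)=\alpha\mathsf D(\mathbf u\|\mathbf f)+\bar\alpha\mathsf D(\mathbf v\|\mathbf g).$$
Note that $0\le I\le\log2$. The next lemma is a form of the known variational representations of Augustin information (see Nakiboğlu, 2019). We include a proof.

**Lemma 3.** *For $1<p\le2$, the function $rI-K$ is concave on the feasible pairs, and its maximum is $\log L_p(\mathbf f,\mathbf g)$.*

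**Proof.** Discard the cells with $f_j=g_j=0$, and put $\mathbf h=\alpha\mathbf u+\bar\alpha\mathbf v$. Both $-K$ and
$$I-K=\mathsf H(\mathbf h)+\alpha\sum_ju_j\log f_j+\bar\alpha\sum_jv_j\log g_j$$
are concave. Hence so is their convex combination $rI-K$.

Let $a^\alpha b^{\bar\alpha}=1$ and $\mu_j=M_p(af_j,bg_j)$. Omitting terms of zero weight, concavity of the logarithm gives
$$p\log\mu_j\ge\frac{\alpha u_j}{h_j}\log\frac{(af_j)^ph_j}{u_j}+\frac{\bar\alpha v_j}{h_j}\log\frac{(bg_j)^ph_j}{v_j}.$$
A second application gives
$$\log\sum_j\mu_j\ge\sum_jh_j\log\frac{\mu_j}{h_j}\ge I-K-\frac Ip=rI-K. \tag{5}$$

Now let $(a,b)$ be a minimizer, and put
$$L=\sum_j\mu_j,\qquad u_j=\frac{(af_j)^p\mu_j^{1-p}}L,\qquad v_j=\frac{(bg_j)^p\mu_j^{1-p}}L.$$
Then $h_j=\mu_j/L$. Stationarity along $(ae^{\bar\alpha t},be^{-\alpha t})$ gives $\sum u_j=\sum v_j$, so both sums equal $1$. For this pair, both inequalities in (5) are equalities. ∎

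For vectors, curves and classes, write $J_p=r^{-1}\log L_p$ when $p>1$. At $p=1$, put
$$J_1(\mathbf f,\mathbf g)=I(\mathbf f,\mathbf g),\qquad J_1(\Gamma)=\int(\alpha f\log f+\bar\alpha g\log g),\qquad J_1(\mathcal C)=\inf_{\mathcal C}J_1.$$

**Lemma 4.** *(a) There is $j_0>0$ such that $j_0\le J_p(\mathcal C)\le\log2$ for all $p\in[1,2]$.*

*(b) For each $\gamma>0$ there is $B$ with the following property. For every $\Gamma\in\mathcal C$, the masses $\mathbf f,\mathbf g$ of the $B$ equal subintervals of $[0,1]$ satisfy $J_p(\mathbf f,\mathbf g)\ge J_p(\mathcal C)-\gamma$ for all $p\in[1,2]$.*

**Proof.** Let $J_p^{(i)}(\Gamma)$ be the value for $2^i$ equal subintervals. It is obtained by replacing $f,g$ by their averages on these intervals. By convexity of $M_p$ and of $x\log x$, it is nondecreasing in $i$. It converges to $J_p(\Gamma)$, because the averages converge boundedly almost everywhere and $(a,b)$ may be confined to a compact set.

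Lemma 3 gives $J_1^{(i)}\le J_p^{(i)}\le\log2$, so the same inequalities hold in the limit. Pinsker's inequality gives $J_1(\Gamma)\ge2\alpha\bar\alpha\kappa^2$, and $\min_{\mathcal C}\kappa>0$ by compactness. This proves (a).

For (b), the function $(p,\Gamma)\mapsto J_p^{(i)}(\Gamma)$ is continuous where $p>1$. It is lower semicontinuous at $p=1$, since $J_p^{(i)}\ge J_1^{(i)}$ and $J_1^{(i)}$ is continuous.

For fixed $\Gamma$, the function $p\mapsto J_p(\Gamma)$ is continuous on $(1,2]$. Differentiation at $p=1$ gives
$$J_p(\Gamma)\le\frac1r\log\int M_p(f,g)\longrightarrow J_1(\Gamma)\qquad(p\downarrow1).$$
So this function is upper semicontinuous on $[1,2]$, and the infimum $J_p(\mathcal C)$ is too.

The sets $\{(p,\Gamma):J_p^{(i)}(\Gamma)>J_p(\mathcal C)-\gamma\}$ are therefore open. They increase with $i$ and cover the compact space $[1,2]\times\mathcal C$. One of them is the whole space. ∎

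**Lemma 5.** *Let $x,z\ge0$ and $0<\gamma<1$. Suppose that*
$$(1-2r)x+\log L_p(\mathbf f,\mathbf g)\ge r(z+9\gamma)\qquad\text{for all }p\in(1,2].$$
*Then some feasible pair has $K\le(1-\gamma)x$ and $I-2K\ge z+8\gamma$.*

**Proof.** Consider
$$(1-2r)(x-K)+r(I-2K-z-9\gamma),\qquad 0\le r\le\tfrac12.$$
This function is affine in $r$. It is continuous and concave on the compact convex set of feasible pairs. For every $r$ its maximum is nonnegative, by Lemma 3 if $r>0$ and by taking $(\mathbf f,\mathbf g)$ if $r=0$.

The minimax theorem (Sion, 1958) allows the maximum and the minimum over $r$ to be exchanged. Hence one pair satisfies both $K\le x$ and $I-2K\ge z+9\gamma$.

Replace this pair by $(1-\gamma)(\mathbf u,\mathbf v)+\gamma(\mathbf f,\mathbf g)$. By convexity, $K\le(1-\gamma)x$. By concavity, $I-2K$ decreases by at most $\gamma\log2$. ∎

### A.3 The critical sample size

In the next two lemmas, $T^B$ is the score of a variable with marginals $(F,G)$.

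**Lemma 6.** *If $\kappa\le\eta$, where $0<\eta\le1$, and $m',n'\ge1$, then*
$$\mathbb P[T^B\ge t]\le(N+1)^{2B}\lceil1/\eta\rceil^Be^{-N'(t-3B\eta)}.$$

**Proof.** Divide the line into $q=\lceil1/\eta\rceil$ cells of $F$-mass $1/q$. Fix block counts $(m_j,n_j)_{j\le B}$ with $\hat I\ge t$, and fix the cells containing the $B-1$ cut points. There are at most $(N+1)^{2B}q^B$ such choices.

Block $j$ lies in the interval $E_j$ formed by the cells from its left cut to its right cut, inclusive. The number $e_j=F(E_j)+2\eta$ bounds both $F(E_j)$ and $G(E_j)$. Consecutive intervals share one cell, so $\sum_je_j\le1+3B\eta$.

By a union bound over the assignments of observations to blocks, the probability of this configuration is at most
$$\frac{m'!}{\prod_jm_j!}\,\frac{n'!}{\prod_jn_j!}\prod_je_j^{m_j+n_j}\le(1+3B\eta)^{N'}\prod_j\Big(\frac{m'}{m_j}\Big)^{m_j}\Big(\frac{n'}{n_j}\Big)^{n_j}\Big(\frac{m_j+n_j}{N'}\Big)^{m_j+n_j}.$$
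The last product equals $e^{-N'\hat I}$. ∎

**Lemma 7.** *Fix $B$ and $\gamma>0$, and let $N\to\infty$ with $m/N\to\alpha$. Let $\mathbf f,\mathbf g$ be the $F$- and $G$-masses of a partition of the line into $B$ intervals. For all large $N$, uniformly in $F,G$, the partition and the feasible pair,*
$$\mathbb P[T^B\ge I(\mathbf u,\mathbf v)-\gamma]\ge\tfrac14e^{-(1+\gamma)NK(\mathbf u,\mathbf v)}.$$

**Proof.** Let $E$ be the event that the counts in these intervals give $\hat I\ge I(\mathbf u,\mathbf v)-\gamma$. It implies the stated event.

Let $P$ be the law of the interval labels, and $P'$ their law when the masses are $\mathbf u,\mathbf v$. Chebyshev's inequality and uniform continuity of entropy give $P'(E)\to1$ uniformly. By data processing,
$$P'(E)\log\frac1{P(E)}-\log2\le\mathsf D(P'\|P)=m'\mathsf D(\mathbf u\|\mathbf f)+n'\mathsf D(\mathbf v\|\mathbf g)\le(1+o(1))NK.$$
Divide by $P'(E)$. ∎

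**Proof of Theorem 3.3.** Lemma 4(a) gives, for large $d$,
$$\log_2(\bar d/\bar s^2)\le N^*\le j_0^{-1}\log(\bar d/\bar s^2). \tag{6}$$
The first inequality uses $p=2$, and the second uses $1/r\ge2$. In particular, $N^*\to\infty$.

**(a)** Choose $p=p_d$ such that
$$E_d:=r\log\bar d-\log\bar s\ge(1-\epsilon/4)N^*\log L_p(\mathcal C).$$
Since $N^\sharp\le(1-\epsilon+o(1))N^*$, eventually $N^\sharp\log L_p(\mathcal C)\le(1-\epsilon/2)E_d$. The quantity under the root in Theorem 3.1 is then at most $4e^{-\epsilon E_d/2}$.

It remains to show that $E_d\to\infty$. We have $E_d\ge\frac34j_0rN^*$. If $r\ge1/4$, then $rN^*\ge N^*/4$. If $r<1/4$, then $E_d>0$ gives $\bar s<\bar d^{\,r}<\bar d^{1/4}$, and (6) gives
$$rN^*\ge\tfrac r2\log\bar d\ge\tfrac12\log\bar s.$$
Both lower bounds diverge. Theorem 3.1 now gives the lower limit, and a constant classifier attains it.

**(b)** Let $\gamma=\epsilon j_0/\{10(1+\epsilon)\}$, and take $B$ from Lemma 4(b). Put
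$$x=\frac{\log\bar s}N,\qquad z=\frac{\log(\bar d/\bar s^2)}N,\qquad \eta=\min\Big\{\frac\gamma{3B},\ \frac12\min_{\mathcal C}\kappa\Big\}.$$
All estimates below hold for large $d$, uniformly over $\mathcal P$.

*Step 1: a common level.* The assumption on $N$ gives, for every $p\in(1,2]$,
$$rz-(1-2r)x\le\frac{rJ_p(\mathcal C)}{1+\epsilon}\le r\big(J_p(\mathcal C)-10\gamma\big).$$
Apply Lemmas 4(b) and 5 to each variable $k$ whose curve lies in $\mathcal C$. We obtain a partition into $B$ intervals and a feasible pair, whose values $I_k,K_k$ satisfy
$$K_k\le(1-\gamma)x,\qquad I_k-2K_k\ge z+8\gamma.$$
At most $1/\gamma$ intervals of length $\gamma$ are needed to cover $[0,\log2]$. Hence there is a set $\mathcal S$ of at least $\gamma s$ such variables whose values $I_k$ differ by at most $\gamma$. With $\tau=\min_{\mathcal S}I_k$ and $K_0=\max_{\mathcal S}K_k$,
$$K_0\le(1-\gamma)x,\qquad K_0\le\tfrac12,\qquad \tau-2K_0\ge z+7\gamma. \tag{7}$$

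*Step 2: enough informative variables reach this level.* Let $C_1=\#\{k\in\mathcal S:T_k^B\ge\tau-\gamma\}$ and $\mu=\mathbb EC_1$. Lemma 7 and (7) give
$$\mu\ge\frac{\gamma s}4e^{-(1+\gamma)NK_0},\qquad \frac\mu\Lambda\ge\frac\gamma4\,\bar s^{\,\gamma^2}\to\infty.$$
By Lemma 1 and Chebyshev's inequality, $\mathbb P[C_1<\mu/2]\le4\Lambda/\mu$.

*Step 3: few faint variables reach it.* Call a variable *faint* if its Kolmogorov distance is at most $\eta$. No member of $\mathcal S$ is faint. Let $C_0$ count the faint variables with $T_k^B\ge\tau-2\gamma$.

Lemma 6 gives $\mathbb EC_0\le de^{-N(\tau-4\gamma)}$. Since $\Lambda d/s^2=e^{Nz}$, it follows from (7) that
$$\frac{\Lambda\,\mathbb EC_0}{\mu^2}\le\frac{16}{\gamma^2}\exp\big\{N\big(z-\tau+4\gamma+2(1+\gamma)K_0\big)\big\}\le\frac{16}{\gamma^2}e^{-2\gamma N}\to0.$$

*Step 4: the weighted vote.* Suppose $C_1\ge\mu/2$, and let $t\in[\tau-2\gamma,\tau-\gamma]$. Let $C(t)$ count the variables with $T_k^B\ge t$ that are not faint. Then $C(t)\ge\mu/2$ and $R_B(t)\le C(t)+C_0$. By Lemma 2(a), each of these variables has $\mathcal W_k\ge2\eta^3/3$.

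All other contributions to $\sum_k\omega_k\mathcal W_k$ are nonnegative, and $y/\sqrt{y+C_0}$ increases with $y$. Thus, with $c=2^{-B}\gamma\cdot2\eta^3/3$,
$$\sum_k\omega_k\mathcal W_k\ge c\,\frac{\mu/2}{\sqrt{\mu/2+C_0}}.$$
Lemma 2(c) now yields
$$\Delta(\delta_*)\le\frac{4\Lambda}\mu+\frac4{c^2}\Big(\frac{2\Lambda}\mu+\frac{4\Lambda\,\mathbb EC_0}{\mu^2}\Big)\to0.\qquad∎$$

### A.4 The shortest ROC curves

Now $\alpha=1/2$ and $1<p\le2$. We omit the subscript $p$ where convenient. The rescaling in (1) prevents a direct symmetrization by convexity. The following inequality shows that the symmetric configuration is nevertheless optimal.

**Lemma 8.** *Let $0<\kappa\le1$ and $c>0$, and let $\xi,\zeta\in[0,1]$ satisfy $\xi+\zeta=1+\kappa$. Then*
$$\Phi:=M\big(c\xi,(1-\zeta)/c\big)+M\big(c(1-\xi),\zeta/c\big)\ge\varphi(\kappa).$$

**Proof.** By continuity, assume $\kappa<1$. Regard $\Phi$ as a function of $(\xi,c)\in[\kappa,1]\times(0,\infty)$. It is continuously differentiable and at least $(c+1/c)/2$, so it has a minimizer.

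At a minimizer, denote the two arguments of $M$ by $(x_1,y_1)$ and $(x_2,y_2)$. Put $\mu_j=M(x_j,y_j)>0$ and $w_j=(x_j/\mu_j)^p$. Then
$$x_j=\mu_jw_j^{1-r},\qquad y_j=\mu_j(2-w_j)^{1-r},\qquad \nabla M(x_j,y_j)=\tfrac12\big(w_j^r,(2-w_j)^r\big).$$
Since $x_1y_2-x_2y_1=\kappa>0$, we have $w_1>w_2$. Stationarity in $c$ gives $\sum_j\mu_j(w_j-1)=0$. Hence, for some $t_1,t_2\in(0,1]$ and $\nu>0$,
$$w_1=1+t_1,\qquad w_2=1-t_2,\qquad \mu_1=\nu t_2,\qquad \mu_2=\nu t_1.$$
Using $c=x_1+x_2$ and $1/c=y_1+y_2$, we find
$$2\,\partial_\xi\Phi=c(w_1^r-w_2^r)-\frac1c\big((2-w_2)^r-(2-w_1)^r\big)=\nu\big[\Psi(t_1,t_2)-\Psi(t_2,t_1)\big], \tag{8}$$
where
$$\Psi(t_1,t_2)=\big[(1+t_1)^r-(1-t_2)^r\big]\big[t_2(1+t_1)^{1-r}+t_1(1-t_2)^{1-r}\big].$$

Put $\bar t=(t_1+t_2)/2\le1$ and $e^{2\theta}=(1+t_1)/(1-t_2)$, with $\theta=\infty$ understood as a limit. The second bracket of $\Psi$ equals
$$w_1^{1-r}-w_2^{1-r}+(w_1w_2)^{1-r}(w_1^r-w_2^r).$$
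Substituting $w_{1,2}=\bar te^{\pm\theta}/\sinh\theta$ gives
$$\Psi=4\bar t\,\big[\chi(\theta)+\bar t\,\psi(\theta)^2\big],\qquad \psi(\theta)=\frac{\sinh r\theta}{\sinh\theta},\qquad \chi(\theta)=\psi(\theta)\sinh((1-r)\theta).$$

We claim that this is strictly increasing in $\theta$ for fixed $\bar t$. We have $1/\chi=\coth r\theta+\coth((1-r)\theta)$. Since $\sinh y/y$ increases and $r\le1/2$,
$$\frac{\chi'}{\psi^2}=r\,\frac{\sinh^2((1-r)\theta)}{\sinh^2r\theta}+1-r\ge\frac{1-r}r\ge2(1-r).$$
Since $y(\coth y-1)$ is strictly decreasing,
$$\frac{(\psi^2)'}{\psi^2}=2(r\coth r\theta-\coth\theta)>-2(1-r).$$
These two inequalities and $\bar t\le1$ prove the claim.

Suppose $t_1<t_2$. Then $(1+t_1)/(1-t_2)>(1+t_2)/(1-t_1)$, so (8) is positive. But $t_1<1$ implies $y_1>0$, that is, $\xi>\kappa$. Decreasing $\xi$ would reduce $\Phi$, a contradiction.

Likewise, if $t_1>t_2$, then (8) is negative and $\xi<1$, again a contradiction. Thus $t_1=t_2$. This gives $x_1=y_2$ and $x_2=y_1$, so $c=1$, $\xi=\zeta$ and $\Phi=\varphi(\kappa)$. ∎

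**Proof of Theorem 4.1.** **(a)** Split the curve at a point attaining its Kolmogorov distance $\kappa$. The triangle inequality for $M$ and Lemma 8 give $L_p(\Gamma)\ge\varphi(\kappa)\ge\varphi(\kappa_0)$. Equality holds when $(f,g)=(1+\kappa_0,1-\kappa_0)$ on $[0,1/2]$, with the values exchanged on $(1/2,1]$.

**(b)** Write $f=1+D'$ and $g=1-D'$, where $|D'|\le1$ and $D(0)=D(1)=0$. Then $\mathcal W=8\int D^2$. Put $\phi_c(u)=M(c(1+u),(1-u)/c)$, so that $L_p(\Gamma)=\min_c\int\phi_c(D')$.

*Lower bound.* Fix $c,\lambda>0$. For $u,v\in(0,1]$ and $e\ge0$, Lemma 8 and the definition of $\sigma$ give
$$\frac{v\phi_c(u)+u\phi_c(-v)}{u+v}\ge\varphi\Big(\frac{2uv}{u+v}\Big)\ge1-e+\sigma(e)\frac{2uv}{u+v}.$$
With $\varrho_e(u)=\phi_c(u)-1+e-\sigma(e)|u|$, this says that $\varrho_e(u)/u\ge-\varrho_e(-v)/v$.

Hence $\nu(e)=\inf_{0<u\le1}\varrho_e(u)/u$ lies between $-\varrho_e(-1)$ and $\varrho_e(1)$. It is a bounded Borel function on $[0,\lambda]$, and
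$$\phi_c(u)\ge1-e+\sigma(e)|u|+\nu(e)u\qquad(|u|\le1). \tag{9}$$

Let $\mathcal W\ge w$ and $h=\max|D|$. Integrate (9) with $u=D'$ and $e=\lambda(1-D^2/h^2)$. The last term is a function of $D$ multiplied by $D'$, so it integrates to zero. Since $|D|$ passes from $0$ to $h$ and back, the term containing $\sigma$ contributes at least $2hS(\lambda)$. By AM–GM,
$$\int\phi_c(D')\ge1-\lambda+\frac{\lambda w}{8h^2}+2hS(\lambda)\ge1-\lambda+\tfrac32\big(\lambda wS(\lambda)^2\big)^{1/3}. \tag{10}$$

*Attainment.* The function $E(u)=u\varphi'(u)-\varphi(u)+1$ is continuous and strictly increasing on $[0,1]$, with $E(u)\sim(p-1)u^2/2$ at zero. For $e>0$, the infimum defining $\sigma(e)$ is therefore attained only at
$$u(e)=E^{-1}(\min\{e,E(1)\}).$$
Moreover, $\sigma'(e)=1/u(e)$, and $u(e)\asymp\sqrt e$ as $e\downarrow0$.

Put $u_\lambda(y)=u(\lambda(1-y^2))$, and define $h$ by $2h\int_0^1dy/u_\lambda(y)=1$. The integral is finite. Define $D$ on $[0,1/2]$ by
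$$t=h\int_0^{D(t)/h}\frac{dy}{u_\lambda(y)},$$
and extend it symmetrically about $1/2$. Its slope at height $hy$ is $\pm u_\lambda(y)$, so it defines an ROC curve. The energy distance of this curve is
$$w_\lambda=16h^3\int_0^1\frac{y^2}{u_\lambda(y)}\,dy.$$

Integration by parts gives $S(\lambda)=2\lambda\int_0^1y^2/u_\lambda(y)\,dy$. Hence $\lambda w_\lambda/(8h^2)=hS(\lambda)$. Also, $\varphi(u(e))=1-e+\sigma(e)u(e)$. Both inequalities in (10) are therefore equalities when $c=1$ and $w=w_\lambda$.

By dominated convergence, $w_\lambda$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$, because the slopes do. It tends to $2/3$ as $\lambda\to\infty$, because $u_\lambda\uparrow1$. Every $w\in(0,2/3)$ is thus attained, which proves (4).

*The case $p=2$.* Write $D'=\tan\vartheta$. Wherever $|D'|<1$, the extremal satisfies $\cos\vartheta=1-\lambda(1-D^2/h^2)$. Differentiating in arc length shows that its curvature has magnitude $2\lambda D/h^2$. This is the elastica described in Section 4.

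For small $e$, we have $\sigma_2(e)=\sqrt{e(2-e)}$. Thus $S_2(\lambda)\sim\pi\sqrt{2\lambda}/4$ as $\lambda\to0$. Taking $\lambda=\pi^2w/8$ in (4) gives $L_2\ge1+(1+o(1))\pi^2w/16$.

For small $w$, the function $D(t)=\frac12\sqrt w\sin\pi t$ is admissible and has $\mathcal W=w$. It gives $L_2\le\int\sqrt{1+D'^2}\le1+\pi^2w/16$. ∎

**Proof of Theorem 4.2.** The two-point inequality of Bonami (1970) states that, for $1\le p\le2$ and real $x,y$,
$$\Big(\frac{|x+y|^p+|x-y|^p}2\Big)^{1/p}\ge\sqrt{x^2+(p-1)y^2}.$$
On the positive quadrant, it gives $M_p^2\ge(2-p)M_1^2+(p-1)M_2^2$, and hence $M_p\ge(2-p)M_1+(p-1)M_2$. Since $\int M_1(af,bg)\ge1$, every curve satisfies
$$L_p\ge(2-p)+(p-1)L_2\ge L_2^{\,p-1}.$$

Let $\beta=\log\bar s/\log\bar d\in[1/4,1/2)$. Then
$$(p-1)\big(\tfrac12-\beta\big)-(r-\beta)=(2-p)\big(\beta-\tfrac r2\big)\ge0.$$
So the numerator in (3) is at most $p-1$ times its value at $p=2$, while the denominator is at least $p-1$ times its value there. The supremum is attained at $p=2$. ∎
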